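# Every stochastic bandit algorithm can be made robust to adversarial scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under *adversarial scaling*, all mean rewards in a round are multiplied by a hidden factor $q^t$ chosen by an adaptive adversary. We show that any stochastic bandit algorithm, on any action set and for any reward structure, can be simulated in this model. On each instance, its regret bound grows by a universal constant factor plus $O(n_0\log Q)$. Here $Q$ bounds $\sum_t q^t$, and $n_0$ is the time needed in the stochastic problem to earn half the optimal reward. The additive term is unavoidable. For finitely many arms we also determine the exact asymptotic cost: whatever the structure, the logarithmic regret constants achievable under adversarial scaling are those achievable with i.i.d. Poisson rewards.

## 1 Introduction

The probability that an ad is clicked depends on the ad and on how willing the current user is to click at all. The first factor is stable. The second follows holidays, hours of the day and sometimes fraud. Lykouris, Mirrokni and Paes Leme [LMP20] model this by mean rewards
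$$\mu^t(a)=q^t\cdot\theta(a),$$
where $q^t$ is adversarial and never observed. In their experiments, simple attacks defeat UCB, Thompson Sampling and Tsallis-INF. They prove logarithmic regret for two particular algorithms on $k$ unstructured arms.

Much of the value of stochastic bandit theory comes from structure: rewards may be linear, Lipschitz, unimodal or concave in the action. Algorithms for these problems compare rewards observed at different times, and scaling makes such comparisons meaningless. One could try to repair the algorithms one at a time. We ask instead:

<p align="center"><i>How much of stochastic bandit theory survives adversarial scaling?</i></p>

**Our contribution.** For a fixed action set, essentially every regret guarantee survives. Let $Q$ bound $\sum_tq^t$.

- *A universal reduction (Theorem 3.3).* Suppose a stochastic algorithm has regret at most $R(n)$ on constant multiples of $\theta$, with $R(n)/\log n$ nondecreasing. We turn it into a learner with regret $O(R(3Q)+n_0\log Q)$ against every adaptive scaling. The learner knows neither $Q$ nor the horizon.
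- *Minimax equivalence (Corollary 3.6).* For every reward class, the minimax regret under scaling equals the stochastic minimax regret up to a universal constant and the same additive term.
- *Exact constants (Theorem 3.8).* For finitely many arms with arbitrary structure, adversarial scaling and Poisson bandits reduce to each other with no loss in the coefficient of the logarithm.
- *A matching attack (Theorem 4.1).* No reduction can improve the term $n_0\log Q$.

The learner can measure only ratios $\theta(a)/\theta(b)$ against some *anchor* $b$. This causes two difficulties. First, the anchor must improve over time, but replacing it changes the unit in which rewards are measured. We keep the unit fixed by making it a latent random variable, which the learner never samples and whose posterior she updates exactly. Second, almost all actions may have tiny or zero quality, so ratios are unbounded and a comparison may never finish. We extract a first anchor from the stochastic algorithm itself, by skipping over the stretches in which it would earn nothing.

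**Related work.** Tracà and Rudin [TR15] introduced the product model with observed $q^t$. For hidden $q^t$, [LMP20] prove regret $O(\sum_a k\log(kT)/\Delta(a))$ for an elimination algorithm and $O(k\log T/\Delta_{\min})$ for the algorithm of [WL18]. We know of no earlier result for general reward classes. Four other lines of work are relevant.

- *Best-of-both-worlds* algorithms [WL18, ZS21, ITH22, Zha26] obtain robustness and data-dependent bounds for unstructured arms through specific regularizers.
- *Semiparametric bandits* have an additive adversarial term [KWS18, KKO25]. Kirschner and Krause [KK21] reduce this problem to dueling bandits.
- *Reductions from relative feedback* are the closest in method. Ailon, Karnin and Joachims [AKJ14] reduce dueling bandits with a linear link to ordinary bandits. From their Doubler we borrow the use of the last epoch's actions as an anchor, and from their MultiSBM the use of one copy of the algorithm per anchor. Doubler restarts in every epoch and loses a logarithm on logarithmic bounds. In their model each comparison is bounded and takes one round.
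- *Exact sampling* supplies our tools. Conditioning on a click to cancel $q^t$ is the idea behind Cox's partial likelihood [Cox72], and a similar device is used for MNL bandits [AAGZ19]. Lemma 3.2 is a Bernoulli factory [KO94, NP05] adapted from Huber's random walk [Hub16]. Dughmi et al. [DHKN17] use races and factories for reductions in mechanism design.

## 2 Model

The action set is any standard Borel space. The unknown quality $\theta$ is a measurable function into $[0,1]$ with $\sup_a\theta(a)=1$, and $\Delta=1-\theta$. A *lottery* $\pi$ is a distribution over actions, and $\theta(\pi)$ and $\Delta(\pi)$ denote averages under $\pi$. Each round $t=1,\dots,T$ proceeds as follows.

- The learner announces a lottery $p^t$.
- Knowing $p^t$ and the past, the adversary picks $q^t\in[0,1]$ and reward distributions on $[0,1]$ with means $q^t\theta(a)$.
- The learner draws $a^t\sim p^t$ and observes its reward.

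After a reward $r$, the learner declares a *click* with probability $r$. Our learners use only clicks.

**Regret.** The pseudo-regret is $\mathbf E\sum_t q^t\Delta(p^t)$. An adversary has *budget* $Q$, an integer at least 2, if $\sum_tq^t\le Q$ always. We write $\mathsf{Reg}_\theta(Q)$ for the supremum of the pseudo-regret over all horizons and all adversaries with budget $Q$.

**Stochastic algorithms.** For an algorithm $\mathsf B$ that takes binary rewards, define
$$\rho_{\mathsf B}(\theta,n)=\sup_{c\in[1/80,\,1/2]}\mathbf E\sum_{i=1}^n\Delta(a_i),\qquad\text{with rewards }\mathrm{Bernoulli}(c\,\theta(a_i)).$$
Up to a factor of 80, this is its worst ordinary regret on the instances $c\theta$. A *warm-up* for $\theta$ is an algorithm $\mathsf B_0$ and an integer $n_0\ge2$ with $\rho_{\mathsf B_0}(\theta,n_0)\le n_0/2$. Any algorithm with a sublinear worst-case bound on a class gives one warm-up for the whole class. One may take $\mathsf B_0=\mathsf B$.

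Outside Section 3.5, all constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

## 3 Making any algorithm robust to adversarial scaling

Section 3.1 develops two primitives. Section 3.2 gives the reduction, whose two components are analyzed in Sections 3.3 and 3.4. Section 3.5 treats exact constants.

### 3.1 Races and coins

A *race* among lotteries $\pi_i$ with weights $w_i$ works as follows. In each round, draw a label $i$ with probability proportional to $w_i$ and play an action from $\pi_i$. Stop at the first click, and call its label the winner.

If $p$ is the weighted mixture of the lotteries, the *price* of the race is $\Delta(p)/\theta(p)$. If $\theta(p)=0$, the race never ends and its price is infinite. Racing $\pi$ with weight $w\le1$ against $b$ with weight 1 has price
$$\frac{w\Delta(\pi)+\Delta(b)}{w\theta(\pi)+\theta(b)}\le\frac{w\Delta(\pi)+\Delta(b)}{\theta(b)}.\tag{1}$$

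Our procedures choose races using only private randomness and earlier winners. These data form the *transcript*.

**Lemma 3.1.**

(i) The transcript can be drawn before the game, without reference to the adversary, with each race won by label $i$ with probability proportional to $w_i\theta(\pi_i)$. Given the transcript, any variables drawn along with it, and the past rounds, round $t$ ends the current race with probability $q^t\theta(p)$. The expected regret during a race, given the transcript and these variables, is at most its price.

(ii) Under budget $Q$, the expected regret of any learner after its $3Q$-th click is at most 1.

*Proof.* A click with label $i$ has probability
$$q^t\theta(p)\cdot\frac{w_i\theta(\pi_i)}{\sum_jw_j\theta(\pi_j)}.$$
So we may first decide whether there is a click, then read its label from the transcript, and then draw the rest of the round from its conditional law. The expected sum of $q^t\theta(p)$ over a race is the probability that the race ends, which is at most 1. This proves (i).

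The number $N$ of clicks satisfies $\mathbf Ee^N\le e^{(e-1)Q}$, so $\Pr[N\ge3Q]\le e^{-Q}$. The regret on this event is at most $Q$, which proves (ii). ∎

Races give coins with prescribed odds, but we need coins with prescribed probabilities. Let $x\ge0$ be unknown. Suppose that for any $\gamma\in[1,2]$ we can make independent tosses with heads probability $\gamma x/(1+\gamma x)$.

The procedure **Coin** starts with $i=\gamma=1$ and runs stages $s=1,2,\dots$. In stage $s$ it tosses repeatedly, decreasing $i$ by one on heads and increasing it by one on tails, until $i\in\{0,3\cdot2^s\}$. If $i=0$, it outputs 1. Otherwise it outputs 0 with probability $7/8$. With the remaining probability it multiplies $\gamma$ by $2^{2^{-s}}$ and enters the next stage.

**Lemma 3.2.** For every $x$, Coin makes at most 72 tosses in expectation and outputs 1 with probability at most $x$. If $x\le1/2$, the probability is exactly $x$.

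*Proof.* A walk with any fixed bias reaches an endpoint of $\{0,\dots,L\}$ in expected time at most $L^2$. Indeed, one of $i^2$ and $(L-i)^2$ gains at least 1 per step in expectation. The expected number of tosses is therefore at most $\sum_s8^{1-s}\cdot9\cdot4^s=72$.

The process $(\gamma x)^i$, set to zero on output 0, is a nonnegative martingale under both tosses and stage changes. It starts at $x$ and ends at the output. Since $\gamma\le2$, it is bounded when $x\le1/2$. Optional stopping gives both claims. ∎

For $\lambda\le1/2$, let **Ratio**$(\pi,b,\lambda)$ be Coin with each toss a race of $\pi$, with weight $\gamma\lambda$, against $b$, with weight 1. Then $x=\lambda\theta(\pi)/\theta(b)$.

### 3.2 The reduction

Let $f$ be the law of the action of $\mathsf B_0$ at a uniformly random step among its first $n_0$, when all its rewards are zero. On the instance $\theta/2$, the expected total reward of $\mathsf B_0$ in $n_0$ steps is at least $n_0/4$. So it receives some reward with probability at least $1/4$. That probability is also at most $n_0\theta(f)/2$. Hence
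$$\theta(f)\ge \frac1{2n_0}.\tag{2}$$

> **Algorithm 1: Phase$(M)$**, for an integer $M\ge n_0$.
> 1. Set $\ell=\lceil C_0\log M\rceil$, for a sufficiently large universal constant $C_0$.
> 2. Run Start (Algorithm 3) to obtain a lottery $b$. Then run Simulate$(b)$ (Algorithm 2).
> 3. In each round, with probability $1/M$, play $f$ instead of the current race. A click in such a round does not end the race.
> 4. End the phase after $M$ clicks of either kind.

**Theorem 3.3.** Fix $\mathsf B$, $\mathsf B_0$ and $n_0$. The following hold for every $\theta$ for which $(\mathsf B_0,n_0)$ is a warm-up.

(a) If $M\ge\max(n_0,3Q)$, then Phase$(M)$, followed by arbitrary play, has
$$\mathsf{Reg}_\theta(Q)=O\big(\rho_{\mathsf B}(\theta,3Q)+n_0\log M\big).$$

(b) The learner that runs Phase$(n_0^{2^i})$ for $i=0,1,\dots$ has, for all $Q$,
$$\mathsf{Reg}_\theta(Q)=O\Big(\log Q\cdot\max_{2\le n\le3Q}\frac{\rho_{\mathsf B}(\theta,n)}{\log n}+n_0\log Q\Big).$$

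The proof rests on two lemmas about transcripts. By the expected price *on* an event we mean the expectation of the total price times the indicator of the event.

**Lemma 3.4.** Let $\theta(b)\ge2/5$. After adjoining one random variable to the transcript of Simulate$(b)$, there is an event of probability at least $1-M^{-2}/2$ on which, for every $K$, the first $K$ races have expected price $O(\ell+\rho_{\mathsf B}(\theta,K))$.

**Lemma 3.5.** There is an event of probability at least $1-M^{-2}/2$ on which Start returns $b$ with $\theta(b)\ge2/5$ and has expected price $O(n_0\ell)$.

*Proof of Theorem 3.3.* The construction of Lemma 3.1 still applies, except that a round now ends the race with probability $(1-1/M)q^t\theta(p)$. The expected regret during a race is thus at most
$$\frac{2(\Delta(p)+1/M)}{\theta(p)}\le3\,\frac{\Delta(p)}{\theta(p)}+\frac2M.$$

By (2), whatever the transcript, round $t$ has a click with probability at least $q^t/(2n_0M)$. The conditional expected regret of a whole phase is therefore at most $2n_0M^2$. So the failure events of the two lemmas contribute at most $2n_0$.

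It follows that, against any adversary and for any $K\le M$, the regret of a phase up to its $K$-th click is
$$O\big(\rho_{\mathsf B}(\theta,K)+n_0\log M\big).\tag{3}$$
With Lemma 3.1(ii), this gives (a).

Part (b) is trivial if $Q\le n_0$. Otherwise every phase that begins before the $3Q$-th click has $M\le9Q^2$, so the values of $\log M$ in these phases sum to $O(\log Q)$. Sum (3) over them with $K=\min(M,3Q)$. ∎

For a class $\Theta$, let $V(n)=\inf_{\mathsf B}\sup_{\theta\in\Theta}\rho_{\mathsf B}(\theta,n)$ be its stochastic minimax regret. Let $V^{\rm adv}(Q)$ be the infimum over learners of $\sup_{\theta\in\Theta}\mathsf{Reg}_\theta(Q)$. Let $n_\Theta$ be the least $n\ge2$ with $V(n)<n/2$, or $\infty$ if there is none.

**Corollary 3.6.** For every class $\Theta$ and every $Q$,
$$\frac{V(Q)}{80}\le V^{\rm adv}(Q)\le O\big(V(Q)+n_\Theta\log Q\big).$$
Also $V^{\rm adv}(Q)=O((1+V(Q))\log Q)$. If $V(Q)/\log Q\to\infty$, then $V^{\rm adv}(Q)$ and $V(Q)$ agree up to a universal constant for all large $Q$.

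*Proof.* For the lower bound, take Bernoulli rewards and $q^t\equiv c$ for $Q$ rounds. If $Q<n_\Theta$, then $V^{\rm adv}(Q)\le Q\le2V(Q)$. Otherwise apply Theorem 3.3(a) with $M=3Q$, noting that $V(3Q)\le3V(Q)$ by restarting. In this case the minimality of $n_\Theta$ also gives $n_\Theta\le2+2V(Q)$. ∎

*Remark.* For $k$ arms, the $O(\sqrt{kn})$ algorithm of [AB09] is a warm-up with $n_0=O(k)$. If the best arm is unique, taking $\mathsf B$ to be UCB [ACF02] gives regret $O(\sum_{a\ne a^\star}\log Q/\Delta(a))$. Taking arm elimination [EMM06] in part (a) gives an elimination algorithm without the extra factor $k$, as asked in [LMP20]. The theorem applies equally to Thompson Sampling and to algorithms for linear, kernel, Lipschitz or concave rewards.

### 3.3 Exact simulation with a hidden scale

We will feed $\mathsf B$ rewards that are exactly Bernoulli$(Z\theta(a)/10)$ given a latent variable $Z$. The learner stores an integer $S$, a number $h$ and an anchor $b$. These represent a Gamma posterior for $Z$ with shape $S$ and rate $h\theta(b)$. She does not know this rate. To update the posterior, however, she needs only a coin whose bias is a ratio of two rates, and races provide such a coin.

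To *update with a coin* means to toss it until it has shown $S$ heads, and then to add the number $G$ of tails to $S$. There are two kinds of update.

- **Tick**$(\gamma)$. Draw an exponential variable $\tau$ with mean $\gamma$. Update with a private coin of bias $h/(h+\tau)$, and set $h\leftarrow h+\tau$. Report heads if $G\ge1$.
- **Switch**$(\pi)$. Update with the coin Ratio$(b,\pi,1/10)$. Set $h\leftarrow10h$ and $b\leftarrow\pi$.

> **Algorithm 2: Simulate$(b)$.** Set $S=\ell$ and $h=6\ell$, and start $\mathsf B$. For epochs $j=0,1,\dots$, with $N_j=20^j\ell$:
> 1. Repeat $N_j$ times. Take the next action $a$ of $\mathsf B$. Let $X$ be the output of Coin with tosses made by Tick, and let $Y=\text{Ratio}(a,b,1/10)$. Give $\mathsf B$ the reward $XY$.
> 2. Let $\pi_j$ be uniform over the $N_j$ actions of this epoch. *Test* it by racing it $N_j$ times against $b$, with equal weights.
> 3. If $\pi_j$ wins a fraction at least $1/2-2^{-j}/32$ of these races, call Switch$(\pi_j)$.

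*Proof of Lemma 3.4.* Let $b_j$ be the anchor in epoch $j$. Call the test in epoch $j$ *accurate* if the winning fraction is within $2^{-j}/32$ of its mean. By Hoeffding's inequality, some test is inaccurate with probability at most $\sum_j2e^{-5^j\ell/512}$. We analyze the process up to the first inaccurate test.

**The anchors stay good.** An accurate test accepts only if $\theta(\pi_j)\ge(1-2^{-j}/4)\theta(b_j)$. It rejects only if $\theta(\pi_j)<\theta(b_j)$. Since $\theta(b_0)\ge2/5$, we obtain
$$\theta(b_j)\ge1/5,\qquad\Delta(b_{j+1})\le\Delta(\pi_j).\tag{4}$$
In particular, every call to Ratio has $x\le1/2$ and is exact. So each update increases $\beta=h\theta(b)$ to some $\beta'$ using a coin of bias exactly $\beta/\beta'$.

**The hidden scale.** Let $g_{S,\beta}$ be the Gamma density with shape $S$ and rate $\beta$. Gamma–Poisson conjugacy is the identity
$$g_{S,\beta}(z)\,e^{-z(\beta'-\beta)}\frac{(z(\beta'-\beta))^G}{G!}
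=\binom{S+G-1}{G}\Big(\frac\beta{\beta'}\Big)^{S}\Big(1-\frac\beta{\beta'}\Big)^{G}g_{S+G,\beta'}(z).\tag{5}$$
The factor in front of $g_{S+G,\beta'}$ is the probability that an update produces $G$ tails.

Consider a second way to generate the transcript. First draw $Z\sim g_{\ell,\,6\ell\theta(b_0)}$. At each update, draw $G\sim\mathrm{Poisson}(Z(\beta'-\beta))$, and then draw the internal details of the update from their original law conditioned on $G$. Draw everything else as before.

By (5) and induction, between updates the posterior of $Z$ given the transcript is $g_{S,h\theta(b)}$, and each $G$ has its original law given the preceding transcript. The two constructions thus produce the same transcript law. From now on we use the second.

Given $Z$, a Tick has $G\sim\mathrm{Poisson}(Z\theta(b)\tau)$, regardless of $S$ and $h$. Averaging over $\tau$, it shows heads with probability
$$\frac{\gamma Z\theta(b)}{1+\gamma Z\theta(b)}.$$
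(Even after an inaccurate test, (5) with $\beta=h$ shows that consecutive Ticks are a mixture of tosses of this form. So Coin always halts almost surely.)

The variable $6\theta(b_0)Z$ is an average of $\ell$ unit exponentials. With probability $1-e^{-\Omega(\ell)}$ it lies in $[3/4,6/5]$, and then $Z\in[1/8,1/2]$. The event in the lemma is that $Z\in[1/8,1/2]$ and all tests are accurate. It has the required probability when $C_0$ is large.

Condition on such a value of $Z$. By Lemma 3.2, each reward has conditional mean
$$Z\theta(b)\cdot\frac{\theta(a)}{10\,\theta(b)}=\frac Z{10}\,\theta(a).$$
Thus $\mathsf B$ faces one stochastic instance throughout, with $c=Z/10\in[1/80,1/20]$. After an inaccurate test, continue its run on this instance for the purposes of the analysis. Then
$$\mathbf E\Big[\sum_{i\le K}\Delta(a_i)\,\Big|\,Z\Big]\le\rho_{\mathsf B}(\theta,K).\tag{6}$$

**The length of a switch.** Let the *skeleton* consist of $Z$, the run of $\mathsf B$, the values $X$ and $Y$, and the tests. Given $Z$, the skeleton can be generated without looking at $S$ or $h$. The Ticks of each step can be filled in afterwards, conditioned only on that step's $X$.

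Each value of $X$ has probability at least $1/40$. Conditioning on it therefore increases the expected sums of $\tau$ and $G$ within a step by a factor of at most 40, and both remain $O(1)$.

Let $h_{j+1}$ and $S_{j+1}$ be the values at the end of epoch $j$. Given the skeleton,
$$\mathbf Eh_{j+1}\le10\big(\mathbf Eh_j+O(N_j)\big),\qquad \mathbf ES_{j+1}\le\mathbf ES_j+O(N_j)+\mathbf Eh_{j+1}.$$
Since $N_j=20^j\ell$, both are $O(N_j)$.

A switch in epoch $j$ calls Ratio exactly $S_{j+1}$ times, with bias in $[1/50,1/2]$. Given its output, each call uses at most $50\cdot72$ races in expectation. So the switch uses $O(N_j)$ races in expectation, given the skeleton.

**The price.** By (1) and (4), step $i$ of epoch $j$ has expected price $O(\Delta(a_i)+\Delta(b_j))$. The test and the switch together have expected price $O(N_j\Delta(\pi_j)+N_j\Delta(b_j))$.

Now $N_j\Delta(\pi_j)$ is the sum of $\Delta(a_i)$ over epoch $j$. Moreover $N_0\Delta(b_0)\le\ell$, and (4) gives $N_j\Delta(b_j)\le20N_{j-1}\Delta(\pi_{j-1})$ for $j\ge1$.

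Every step contains a race. So the first $K$ races belong to the first $K$ steps, or to the tests and switches of epochs completed within those steps. Summing and applying (6) proves the lemma. ∎

### 3.4 Finding a first anchor

The lottery $f$ may have quality only $1/(2n_0)$. Simulating $n_0$ steps of $\mathsf B_0$ against it would then cost order $n_0^2$. To avoid this, we simulate a long stretch of unrewarded steps with $O(1)$ races. This works unless the stretch is much better than the anchor, and in that case it provides a better anchor.

Let $\varepsilon\in[1/(2n_0),2^{-15})$ be a guess for $\theta(b)>0$. Put
$$L=\Big\lfloor\frac1{512\varepsilon}\Big\rfloor,\qquad W=\Big\lceil\frac{4n_0}L\Big\rceil.$$
Then $L\ge64$ and $1024\le W\le5n_0/L=O(n_0\varepsilon)$.

**Trial**$(b,\varepsilon)$ fixes a fresh random seed for $\mathsf B_0$ and does the following $W$ times. It lists the next $L$ actions $a_1,\dots,a_L$ that $\mathsf B_0$ would take on zero rewards. We call this list a *window* and identify it with its uniform lottery. It then calls First$(L)$. If the result is an index $i$, it feeds $\mathsf B_0$ a run of $i-1$ zeros followed by a one. Otherwise it feeds $L$ zeros.

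**First**$(m)$ returns "none" if $m=0$, if a fair coin shows tails, or if Ratio$(\mathrm{unif}(a_1,\dots,a_m),b,m\varepsilon)$ outputs 0. Otherwise it races $a_1,\dots,a_m$ with equal weights. If $i$ wins, it calls First$(i-1)$. It returns $i$ if that call returns "none", and returns "none" otherwise.

Finally, Trial selects a window. Each window defines a Bernoulli arm, which pays 1 when the window wins a race with weight $1/256$ against $b$. Median elimination [EMM06] uses $O(W)$ samples and, with probability at least $1/2$, finds an arm whose mean is within $1/6$ of the best. Trial returns the corresponding window.

**Lemma 3.7.** Let $u=\varepsilon/\theta(b)$. Trial has expected price $O(n_0u)$. If $u\in[1/4,1]$, then with probability at least $1/12$ its output has quality at least $128\,\theta(b)$.

*Proof.* Put $c=u/2$. In First$(m)$, the call to Ratio has $x=2c\sum_{i\le m}\theta(a_i)$ and expected price $O(1/\theta(b))$. The race among the $a_i$ occurs with probability at most $x/2$ and has price at most $m/\sum_{i\le m}\theta(a_i)$. It therefore contributes at most $cm\le1/\theta(b)$. The recursion continues with probability at most $1/2$. Including the selection, the total is $O(W/\theta(b))=O(n_0u)$.

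Now let $c\in[1/8,1/2]$. Call a window *light* if $c\sum_{i\le L}\theta(a_i)\le1/4$. In a light window Ratio is exact. By induction on $m$, First$(m)$ then returns $i\le m$ with probability
$$c\,\theta(a_i)\prod_{j<i}\big(1-c\,\theta(a_j)\big).$$
So, up to the first window that is not light, Trial follows a true run of $\mathsf B_0$ on $c\theta$, cut into windows in the same way.

In the true run, a light window contains a reward with conditional probability at most $1/4$. The probability that more than $3W/4$ of the $W$ windows are light and rewarded is thus at most $e^{-W/2}\le1/6$.

Outside this event, if all $W$ windows are light, they cover at least $LW/4\ge n_0$ steps. The first $n_0$ actions then have total quality at most $W/(4c)\le2W<n_0/4$. By the warm-up condition and Markov's inequality, this has probability at most $2/3$.

Hence, with probability at least $1/6$, some window is not light. Its quality exceeds $1/(4cL)\ge256\,\theta(b)$, so its arm has mean at least $1/2$. With conditional probability at least $1/2$, the selected arm has mean at least $1/3$. That arm's window has quality at least $128\,\theta(b)$. ∎

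Guesses that are too small are cheap, so we approach the correct guess from below. When the anchor changes, we measure the improvement and carry the guess along.

> **Algorithm 3: Start.** Set $b=f$ and $\varepsilon=1/(2n_0)$, and begin the first *batch*.
>
> *Climbing.* While $\varepsilon<2^{-15}$:
> 1. Put $v=2n_0\varepsilon$, $m=\lceil\ell/\sqrt v\rceil$, $J=\lceil\ell\sqrt v\rceil$ and $\eta=v^{-1/4}/100$.
> 2. Let $\pi$ be the uniform mixture of the outputs of $m$ calls to Trial$(b,\varepsilon)$.
> 3. Race $\pi$ against $b$ with equal weights until $b$ has won $J$ times. Let $\hat r$ be the number of wins of $\pi$, divided by $J$.
> 4. If $\hat r\ge3$, *replace* the anchor: set $b\leftarrow\pi$ and $\varepsilon\leftarrow\varepsilon\hat r/(1+2\eta)$.
> 5. If the current batch has made at least $400\ell$ trials, double $\varepsilon$ and begin a new batch.
>
> *Polishing.* For $j=1,\dots,16$, make $\ell$ independent runs of $\mathsf B_0$ for $n_0$ steps each, with rewards Ratio$(a,b,2^{-j})$. Let $\sigma_j$ be uniform over the actions of these runs. Race the sixteen $\sigma_j$ with equal weights $\ell$ times, and return the most frequent winner.

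*Proof of Lemma 3.5.* Each change at least doubles $\varepsilon$. So the loop sees at most $\log_2(2n_0)\le\ell$ values of $\varepsilon$ and makes $O(\ell^2)$ iterations.

Let $r=\theta(\pi)/\theta(b)$. Step 3 takes $J(1+\hat r)$ races, each won by $b$ with probability $1/(1+r)$. By a Chernoff bound,
$$|\hat r-r|\le\eta(1+r)\tag{7}$$
except with probability $2e^{-\Omega(J\eta^2)}=e^{-\Omega(\ell)}$. We analyze the process up to the first violation of (7).

**The guess becomes correct.** Let $u=\varepsilon/\theta(b)$. Initially $u\le1$, by (2). By (7), a replacement has $r\ge1$ and multiplies $u$ by a factor in $[1-4\eta,1]$. Number the replacements $s=0,1,\dots$. Replacement $s$ has $v\ge2^s$, so together they reduce $u$ by a factor of at most 2. Each new batch doubles $u$.

Call the first batch that starts with $u>1/2$ *critical*. Throughout that batch, $u\in[1/4,1]$.

**Climbing ends by the critical batch.** In the critical batch, Lemma 3.7 and a Chernoff bound show that at least $m/24$ of the $m$ trials succeed, except with probability $e^{-m/96}$. In that case $r\ge128/24$, and (7) forces a replacement.

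For a given value of $\varepsilon$, let $F$ count the trials made in iterations of this batch that satisfy (7) and make no replacement. Conditionally on the past, $\Pr[F\ge y]\le e^{-y/96}$, so $\mathbf Ee^{F/192}\le2$. There are at most $\ell$ such variables. Their sum is less than $384\ell$ except with probability $2^\ell e^{-2\ell}$.

Iterations that do make a replacement use at most $\sum_{s<\ell}(1+\ell2^{-s/2})\le5\ell$ trials. So, with probability $1-e^{-\Omega(\ell)}$, the loop ends before a critical batch reaches $400\ell$ trials. Then $u\le1$ at all times, and finally $\theta(b)\ge2^{-15}$.

**The price of climbing.** The trials of one iteration have expected price $O(mn_0u)$. Step 3 makes $J(1+r)$ races in expectation, each of price at most $2/((1+r)\theta(b))$. Since $J\le2mv$, this also costs $O(mn_0u)$.

A batch makes at most $401\ell$ trials, and $u$ does not increase within it. Up to and including the critical batch, the starting values of $u$ are at most 1, and they double apart from one overall factor of at most 2. Their sum is thus at most 4. The total expected price is $O(n_0\ell)$.

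**Polishing.** Some $j\le16$ has $2^{-j}/\theta(b)\in[1/4,1/2]$. For this $j$ the rewards are exact. The warm-up condition and Hoeffding's inequality give $\theta(\sigma_j)\ge0.45$, except with probability $e^{-\Omega(\ell)}$.

In the final races, any lottery of quality below $2/5$ then has a winning probability smaller by at least $1/320$. Such a lottery is returned with probability $e^{-\Omega(\ell)}$. Polishing makes $O(n_0\ell)$ races in expectation, each of price $O(1)$ on these events.

For large $C_0$, all the failure probabilities sum to at most $M^{-2}/2$. ∎

### 3.5 The exact logarithmic constant

Now let there be $k$ arms, with a unique best arm $a^\star$. In this subsection constants may depend on $\theta$ and on the algorithm. The anchor can eventually be $a^\star$ itself, which is free to play. We can therefore move almost all the overhead of the simulation onto it.

A *Poisson algorithm* $\mathsf P$ receives rewards $\mathrm{Poisson}(c\,\theta(a))$. Call it *logarithmic on* $\theta$ if $\mathbf E\sum_{i\le n}\Delta(a_i)=O(\log n)$ for each fixed $c>0$. For such an algorithm, and for a learner $\mathsf L$ that knows neither $T$ nor $Q$, define
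$$\kappa_{\mathsf P}(\theta)=\limsup_{n\to\infty}\frac{\mathbf E_{c=1}\sum_{i\le n}\Delta(a_i)}{\ln n},\qquad
\kappa_{\mathsf L}(\theta)=\limsup_{Q\to\infty}\frac{\mathsf{Reg}_\theta(Q)}{\ln Q}.$$

We need a cheaper coin. For $\eta\le1/3$, **Thin**$(a,b,\eta)$ races $a$, with weight $(1+\eta)\eta^2$, against $b$. If $b$ wins, it outputs 0. If $a$ wins, it outputs 1 with probability $1/(1+\eta)$, and otherwise outputs Ratio$(a,b,(1+\eta)\eta)$.

With $x=\eta^2\theta(a)/\theta(b)$, Thin outputs 1 with probability at most
$$\frac{(1+\eta)x}{1+(1+\eta)x}\Big(\frac1{1+\eta}+x\Big)=x,\tag{8}$$
with equality whenever $(1+\eta)\eta\le\theta(b)/2$.

> **Algorithm 4.** Keep one copy $\mathsf P_b$ of $\mathsf P$ for each arm $b$. A *poll* is a race among all arms with equal weights. Hold one poll, and then repeat:
> 1. Let $b$ be an arm that has won the most polls. Run a race with $b$ as its only entrant.
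> 2. Take the next action $a$ of $\mathsf P_b$. If this is its $n$-th step, put $\eta_n=1/(3+\ln n)$.
> 3. Give $\mathsf P_b$ the sum of a $\mathrm{Poisson}(\eta_n^{-2})$ number of calls to Thin$(a,b,\eta_n)$.
> 4. Hold a poll if $n=2^{j^2}$ for some integer $j\ge0$, or if $a\ne b$ and the empirical mean of $a$ in $\mathsf P_b$ exceeds 1.

**Theorem 3.8.**

(a) For every Poisson algorithm $\mathsf P$, Algorithm 4 is a learner $\mathsf L$ with $\kappa_{\mathsf L}(\theta)\le\kappa_{\mathsf P}(\theta)$ for every $\theta$ on which $\mathsf P$ is logarithmic.

(b) For every learner $\mathsf L$ and every $\xi>0$, there is a Poisson algorithm $\mathsf P$ with the following property. Whenever $\kappa_{\mathsf L}(\theta)<\infty$, it is logarithmic on $\theta$ and $\kappa_{\mathsf P}(\theta)\le(1+\xi)\kappa_{\mathsf L}(\theta)$.

*Proof.* For (a), by Lemma 3.1 it suffices to bound the expected price of the first $3Q$ races. The runs of the copies and the sequence of poll winners can be drawn in advance, independently of one another. Each poll has price at most $k$, and only arms of positive quality win polls.

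**The correct copy.** For $b=a^\star$, (8) is always an equality. So this copy receives $\mathrm{Poisson}(\theta(a))$ rewards.

By (1), the first race of Thin has price at most $(1+\eta)\eta^2\Delta(a)$. Ratio is called with probability at most $\eta^3$, and then has expected price at most $72\Delta(a)$. Hence step $n$ has expected price at most $(1+73\eta_n)\Delta(a_n)$.

At most $3Q$ steps matter. Since $\eta_n\to0$, their total is at most $(\kappa_{\mathsf P}(\theta)+o(1))\ln Q$.

Every other arm has mean below 1, so in expectation its empirical mean exceeds 1 after only $O(1)$ of its pulls. This copy therefore requests $O(\sqrt{\log Q})$ polls in expectation.

**The other copies.** Fix $b\ne a^\star$ with $\theta(b)>0$. By (8), its rewards are Poisson with mean at most $\theta(a)/\theta(b)$, with equality after a fixed number of steps. Lowering a Poisson mean from $\mu$ multiplies each point probability by at most $e^\mu$. So the run of $\mathsf P_b$ has bounded density with respect to a true run with $c=1/\theta(b)$.

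In the true run, Markov's inequality shows that $a^\star$ is pulled at least $n/2$ times in the first $n$ steps, except with probability $O(\log n/n)$. Its mean exceeds 1. So its empirical mean exceeds 1 from pull $n/4$ onwards, except with probability $O(e^{-\Omega(n)})$.

Thus the first $n$ steps of $\mathsf P_b$ request at least $n/4-1$ polls, except with probability $O(\log n/n)$. They always request at least $\sqrt{\log_2n}$ polls.

Independently of this, the probability that a wrong arm leads at any time from poll $j$ onwards is $O(e^{-\Omega(j)})$. So $\mathsf P_b$ makes step $n+1$ with probability
$$O\Big(\frac{\log n}n\,e^{-\Omega(\sqrt{\log n})}\Big).$$
That step and its poll have expected price $O(\log^2n)$. The resulting series converges, which proves (a).

**The converse.** Attach a Poisson process to each arm. Each pull reveals one more unit of its length, with the observed number of points placed uniformly.

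Put $\delta_t=\alpha/t$, where $0<\alpha\le1/2$. When $\mathsf L$ plays $a^t$, the algorithm $\mathsf P$ reads the next $\delta_t$ units of that arm's process, pulling the arm if necessary. It gives $\mathsf L$ reward 1 if it sees a point, and 0 otherwise.

Compare this with Bernoulli rewards under the scaling $q^t=\min(c\delta_t,1/2)$. Suppose $c\delta_t\le1/2$, and let $y=q^t\theta(a^t)$. The likelihood ratios of rewards 1 and 0 are
$$\frac{1-e^{-y}}y\le1\qquad\text{and}\qquad\frac{e^{-y}}{1-y}\le e^{y^2}.$$
In the finitely many other rounds the ratios are bounded. So the simulated run has density at most some $\Lambda_c<\infty$, with $\Lambda_1\le e^{2\alpha^2}$.

By the time $\sum_t\delta_t$ reaches $n$, at least $n$ pulls have been made. The number of pulls of each arm exceeds the length read from it by at most 1. Hence
$$\mathbf E\sum_{i\le n}\Delta(a_i)\le O(1)+\frac{\Lambda_c}c\,\mathsf{Reg}_\theta\big(\lceil c(n+1)\rceil+1\big).$$
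Taking $\alpha$ small proves (b). ∎

*Remark.* Neither construction depends on $\theta$ or on the structure. Suppose the Graves–Lai lower bound [GL97] is attained for the Poisson class $\{c\theta:c>0,\ \theta\in\Theta\}$; see [CMP17] for algorithms of this kind. Then that same constant is optimal under adversarial scaling, among learners with logarithmic regret throughout $\Theta$.

## 4 An attack against every algorithm

A stochastic algorithm may stop exploring because the absolute size of its rewards shows that nothing better exists. Scaling removes this evidence. The small-means attack of [LMP20] is enough to force the additive term of Theorem 3.3.

**Theorem 4.1.** For every $k$ there is a class $\Theta=\{\theta_0,\dots,\theta_k\}$ and an algorithm $\mathsf B$ such that, for all $n$ and $i$,
$$\rho_{\mathsf B}(\theta_0,n)=O(1),\qquad\rho_{\mathsf B}(\theta_i,n)=O(k).$$
In particular, $\Theta$ has a warm-up with $n_0=O(k)$. However, any learner with $\max_i\mathsf{Reg}_{\theta_i}(Q)\le\sqrt Q$, even one that knows $Q$, has
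$$\mathsf{Reg}_{\theta_0}(Q)\ge\frac k{200}\log_2\frac{\sqrt Q}{810}.$$

*Proof.* The arms are $0,\dots,k$. Let $\theta_0(0)=1$. For $i\ge1$, let $\theta_i(0)=1/100$ and $\theta_i(i)=1$. All other qualities are zero.

**The stochastic algorithm.** $\mathsf B$ repeatedly pulls arm 0. After each pull that leaves the empirical mean of arm 0 below $1/100$, it tries a uniformly random other arm. If that arm pays, it commits to it.

On $c\theta_0$, arm 0 has mean at least $1/80$, so $\mathsf B$ makes $O(1)$ tries in expectation. On $c\theta_i$, arm 0 has mean at most $1/200$, so in expectation only $O(1)$ of its pulls are not followed by a try. Each try succeeds with probability at least $1/(80k)$. This gives both bounds on $\rho_{\mathsf B}$.

**The attack.** Use Bernoulli rewards for $Q$ rounds. Environment 0 has quality $\theta_0$ and $q^t\equiv1/200$. Environment $i$ has quality $\theta_i$ and $q^t\equiv1/2$. The two differ only at arm $i$, where the means are 0 and $1/2$.

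Let $T_i$ count the pulls of arm $i$. The regret assumption gives
$$\Pr\nolimits_0[T_i\ge Q/2]\le\frac{400}{\sqrt Q},\qquad \Pr\nolimits_i[T_i<Q/2]\le\frac5{\sqrt Q}.$$
The relative entropy of the interaction in environment 0 with respect to that in environment $i$ is $\mathbf E_0[T_i]\ln2$. By the Bretagnolle–Huber inequality [LS20, Theorem 14.2], the two probabilities sum to at least $\frac12\,2^{-\mathbf E_0[T_i]}$.

Hence $\mathbf E_0[T_i]\ge\log_2(\sqrt Q/810)$ for every $i\ge1$. Each such pull costs $1/200$ in environment 0. ∎

This class has $V(Q)=O(k)$ and $V^{\rm adv}(Q)=\Omega(k\log Q)$ for large $Q$. So both upper bounds of Corollary 3.6 are attained.

## 5 Conclusion

Robustness to adversarial scaling can be added to any stochastic bandit algorithm from the outside. The cost is a constant factor and an additive logarithmic term of optimal order. For finitely many arms, the achievable logarithmic constants are exactly those of Poisson bandits.

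Two questions remain. The universal constant in Theorem 3.3 is very large, and we do not know its best value. Also, our simulation replays actions, so it does not cover contextual problems in which a context appears only once.

## References

[AAGZ19] S. Agrawal, V. Avadhanula, V. Goyal, A. Zeevi. MNL-Bandit: a dynamic learning approach to assortment selection. *Operations Research*, 2019.

[AB09] J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT 2009.

[ACF02] P. Auer, N. Cesa-Bianchi, P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.

[AKJ14] N. Ailon, Z. Karnin, T. Joachims. Reducing dueling bandits to cardinal bandits. ICML 2014.

[CMP17] R. Combes, S. Magureanu, A. Proutière. Minimal exploration in structured stochastic bandits. NIPS 2017.

[Cox72] D. R. Cox. Regression models and life-tables. *JRSS B*, 1972.

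[DHKN17] S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. STOC 2017.

[EMM06] E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

[GL97] T. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.

[Hub16] M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing*, 2016.

[ITH22] S. Ito, T. Tsuchiya, J. Honda. Adversarially robust multi-armed bandit algorithm with variance-dependent regret bounds. COLT 2022.

[KK21] J. Kirschner, A. Krause. Bias-robust Bayesian optimization via dueling bandits. ICML 2021.

[KKO25] S.-J. Kim, G.-S. Kim, M. Oh. Experimental design for semiparametric bandits. COLT 2025.

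[KO94] M. Keane, G. O'Brien. A Bernoulli factory. *ACM TOMACS*, 1994.

[KWS18] A. Krishnamurthy, Z. S. Wu, V. Syrgkanis. Semiparametric contextual bandits. ICML 2018.

[LMP20] T. Lykouris, V. Mirrokni, R. Paes Leme. Bandits with adversarial scaling. arXiv:2003.02287, 2020.

[LS20] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[NP05] Ş. Nacu, Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 2005.

[TR15] S. Tracà, C. Rudin. Regulating greed over time. arXiv preprint, 2015.

[WL18] C.-Y. Wei, H. Luo. More adaptive algorithms for adversarial bandits. COLT 2018.

[Zha26] M. Zhang. Achieving minimax-optimal first-order and best-of-both-worlds regret simultaneously in multi-armed bandits. arXiv:2610.39457, 2026.

[ZS21] J. Zimmert, Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.
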